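# OBLIQUE LIFTING: LEARNING OPTIMAL LORA SUBSPACES FROM THE TRAINING GRADIENTS ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated LoRA client with rank budget $k$ sees only a $k$-dimensional slice of the gradient of a rank-$R$ adapter. FedCSO-LoRA selects this slice by measuring the whole gradient in separate passes, and keeps its update unbiased through exploration and reweighting. We ask whether the separate passes can be dropped, so that the client learns the minimum-variance unbiased sampling rule from the slices it trains on. The answer depends on how a slice is mapped back to the shared adapter. If the update stays in the trained subspace, every method has worst-case excess variance $\Omega(T^{2/3})$ over $T$ steps, however it adapts its bases. If the client trains in one subspace and the update is lifted along another, the excess drops to $O(\sqrt{T\log T})$, with the same passes and the same upload. This improves on the $\widetilde O(T^{2/3})$ rate known for importance sampling with bandit feedback, against a larger class of comparators. For comparators that use no direction more than half of the time, we determine the minimax excess to be $R^{5/2}k^{-2}\sqrt T$ up to the square root of a logarithm, once $T\ge R^3/k^2$.

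## 1 INTRODUCTION

Low-Rank Adaptation (LoRA) fine-tunes a model through two small factors (Hu et al., 2022). In federated training, a weak client may be unable to train all $R$ latent directions of these factors. FSLoRA and Fed-PLoRA give it $k$ of the latent coordinates (Fang et al., 2026; Zhang et al., 2026). FedCSO-LoRA (Anonymous, 2027) lets it choose $k$ linear combinations of them. The client builds a basis from a gradient Gram matrix, samples columns of that basis, and divides by their inclusion probabilities.

The Gram matrix involves all $R$ directions. A client that stays within its budget therefore spends $\lceil R/k\rceil$ extra passes on each refresh, and the basis ages between refreshes. The FedCSO-LoRA paper lists this overhead and this staleness as its two limitations. Yet every training step already reveals something about the Gram matrix. *How quickly can a client approach the best unbiased sampling rule using only these observations?*

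The apparent obstacle is that a direction which is rarely trained is also rarely observed. A small example shows that the two can be separated. Let $R=2$ and $k=1$, and let the gradient be $(g_1,g_2)$. Importance sampling reads $g_2$ with a small probability $\varepsilon$. Alternatively, draw a random sign $s$, read

$$y=\frac{g_1}{\sqrt{1-\varepsilon}}+s\,\frac{g_2}{\sqrt\varepsilon},\qquad\text{and return}\qquad y\cdot\big(\sqrt{1-\varepsilon},\ s\sqrt\varepsilon\big).$$

Both estimates are unbiased, and both have second moment $g_1^2/(1-\varepsilon)+g_2^2/\varepsilon$. The second one responds to $g_2$ in every step. It reads along one line and writes along a different one, so we call it an *oblique lift*.

Our contributions are as follows.

- We give a learner with oblique lifts whose excess variance over the best fixed unbiased rank-$k$ rule is $O(\sqrt{T\log T})$, for arbitrary bounded gradient sequences.
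- We prove that every learner whose update stays in its trained subspace has worst-case excess $\Omega(T^{2/3})$. The oblique lift is therefore necessary for the faster rate.
- We prove a lower bound for all adaptive unbiased rules. It identifies $R^3/k^2$ as the number of steps needed to learn the sampling rule in the worst case. We also derive a convergence bound for heterogeneous rank budgets.

## 2 RELATED WORK

**Online Variance Reduction.** Namkoong et al. (2017) and Salehi et al. (2017) learn sampling probabilities from bandit feedback. Their guarantees restrict the comparator or lose a constant factor. The closest result to ours is by Borsos et al. (2018). Against the best fixed distribution, they obtain regret $O(\sqrt T)$ with full feedback and $\widetilde O(T^{2/3})$ with bandit feedback. These methods sample from a fixed list of items. A LoRA client can evaluate combinations of latent coordinates, and we use this to reach the full-feedback exponent while also learning the basis.

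**Unbiased Low-rank Sketches.** The rescaled sign trick in our example appears in Tallec & Ollivier (2018). Benzing et al. (2019) extend it to higher rank using sign-randomized projectors with a prescribed diagonal. Optimal sketches for a known matrix or covariance are also studied by Barnes et al. (2025), Bakong et al. (2026), and Li et al. (2026). Proposition 4.1 is a version of this known theory. Our subject is what such sketches reveal about an unknown covariance.

**Learning Subspaces from Partial Feedback.** Bandit PCA maximizes a bounded linear reward (Kotłowski & Neu, 2019; Blanchard et al., 2026). From Kotłowski & Neu we borrow log-determinant mirror descent and the use of separate probes for diagonal and off-diagonal entries. Our loss is unbounded near the boundary, and we need a different diagonal probe. Cancelling a second-order term with a surrogate loss is an idea familiar from Cesa-Bianchi et al. (2007). Azizyan et al. (2018) found the factor $(R/k)^2$ in covariance estimation from random projections. Our lower bound combines a Fisher information trace bound with the van Trees inequality (Gill & Levit, 1995), in the manner of Barnes et al. (2020).

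## 3 PROBLEM FORMULATION

Fix one adapted layer $W_0+BA$ of rank $R$ and one client with budget $1\le k\le R/8$. Stack the factor gradients of a batch loss $\ell$ as

$$G=\big[(\nabla_B\ell)^\top\ \ \nabla_A\ell\big]\in\mathbb R^{R\times d},\qquad C=GG^\top .$$

Let $Q\in\mathbb R^{R\times k}$ be orthonormal. One pass with active factors $BQ$ and $Q^\top A$, and with $B(I-QQ^\top)A$ folded into the frozen weight, returns $Q^\top G$.

A *sketch* is a random pair $(Q,L)$ with $L\in\mathbb R^{R\times k}$ and $\mathbb E[LQ^\top]=I$. It produces the unbiased estimate $\widehat G=LQ^\top G$. The sketch is *in-subspace* if $\operatorname{range}(L)\subseteq\operatorname{range}(Q)$ almost surely. Coordinate sampling is in-subspace. So is the rule of FedCSO-LoRA, in which $L$ equals $Q$ times a diagonal matrix of inverse probabilities.

At step $t$, a gradient $G_t$ with $\|G_t\|_F\le1$ is fixed. It may depend on the entire past. The learner chooses the law of a sketch from its past observations, draws $(Q_t,L_t)$, observes $Q_t^\top G_t$, and pays $\|\widehat G_t\|_F^2$. For $u\in\{1/2,1\}$, define

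$$\mathcal P_u=\{\Pi:\ 0\prec\Pi\preceq uI,\ \operatorname{tr}\Pi=k\},\qquad \Phi_u(C)=\inf_{\Pi\in\mathcal P_u}\operatorname{tr}(\Pi^{-1}C),$$

$$\operatorname{Reg}_u=\mathbb E\sum_{t=1}^T\|\widehat G_t\|_F^2-\Phi_u\Big(\mathbb E\sum_{t=1}^TC_t\Big).\tag{1}$$

We call $\Pi$ a *profile*. Proposition 4.1 shows that $\Phi_1$ is the cost of the best fixed sketch. Since all estimates are unbiased, Eq. (1) is also an excess variance.

The case $u=1/2$ excludes comparators that use some direction more than half of the time. Half of any profile is dominated by an element of $\mathcal P_{1/2}$, so $\Phi_1\le\Phi_{1/2}\le2\Phi_1$. Uniform sampling costs at most $RT/k$. Throughout, $n_0=R^3/k^2$, and $\lesssim$ hides absolute constants.

## 4 SUBSPACE LEARNING WITH OBLIQUE LIFTS

The learner maintains a profile. In each step it draws a sketch that realizes the profile, estimates $C_t$ from the resulting slice, and updates the profile.

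### 4.1 Sampling Profiles

**Proposition 4.1** (Cost of a sketch)**.**

*(a) Given a sketch, let $P$ be a random rank-$k$ orthogonal projector with $PL=L$. Then $\Pi=\mathbb EP$ lies in $\mathcal P_1$, and $\mathbb E\|\widehat G\|_F^2\ge\operatorname{tr}(\Pi^{-1}C)$ for every $G$.*

*(b) Let $U\in\mathbb R^{R\times k}$ be a random orthonormal matrix with $\mathbb EUU^\top=\Pi\succ0$. Then $\widehat G=UU^\top\Pi^{-1}G$ is produced by a sketch, and $\mathbb E\|\widehat G\|_F^2=\operatorname{tr}(\Pi^{-1}C)$.*

*Proof.* See Appendix B.1.

In part (b), the client trains in $\operatorname{range}(\Pi^{-1}U)$ and the update is lifted along $\operatorname{range}(U)$. The cost depends on the law of $U$ only through $\Pi$. We can therefore choose the most informative law at no cost in variance.

### 4.2 Dense Probes

Write $V=\operatorname{tr}(\Pi^{-1}C)$ and $\|Z\|_\Pi=\|\Pi^{-1/2}Z\Pi^{-1/2}\|_F$. A *$\nu$-probe* for $\Pi$ is a sketch together with a symmetric estimate $\widehat C$, computed from the learner's observation, such that for every $G$,

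$$\mathbb E\|\widehat G\|_F^2=V,\qquad\mathbb E\widehat C=C,\qquad\|\widehat C\|_\Pi\le\nu V,\qquad\mathbb E\|\widehat C\|_\Pi^2\le\nu V^2.\tag{2}$$

Set $b=6R/k$ if $u=1/2$, and $b=R$ if $u=1$.

**Proposition 4.2** (Dense probes)**.** *Every $\Pi\in\mathcal P_u$ has a $\nu$-probe with $\nu=500\,b^2$.*

*Proof.* See Appendix B.2.

The bound does not depend on the smallest eigenvalue of $\Pi$. This is the source of the improved rate.

### 4.3 Profile Update

Fix $0<\varepsilon\le1/4$. Put $\kappa=\varepsilon k/R$ and $\eta=\kappa/(4\nu)$, and let

$$\mathcal K=\{(1-2\varepsilon)\Pi+\kappa I:\ \Pi\in\overline{\mathcal P}_u\},\qquad D(X,X')=\operatorname{tr}(X'^{-1}X)-\log\det(X'^{-1}X)-R.$$

Start from $X_1=(1-\varepsilon)(k/R)I$. At step $t$, use a $\nu$-probe for $\Pi_t=X_t+\kappa I\in\mathcal P_u$, and set

$$X_{t+1}=\arg\min_{X\in\mathcal K}\Big\{D(X,X_t)-\eta\,\big\langle X_t^{-1}\widehat C_tX_t^{-1},X\big\rangle\Big\}.\tag{3}$$

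**Proposition 4.3** (Learning from probes)**.** *For every $T$, the update in Eq. (3) satisfies*

$$\mathbb E\sum_{t=1}^T\|\widehat G_t\|_F^2\le\frac{1}{1-2\varepsilon}\,\Phi_u\Big(\mathbb E\sum_{t=1}^TC_t\Big)+\frac{4\nu R^2}{k\varepsilon}\log\frac1\varepsilon.\tag{4}$$

*Proof.* See Appendix B.3.

The learner optimizes the cost of $X_t$ but plays the larger matrix $X_t+\kappa I$. The resulting saving pays for the noise in $\widehat C_t$.

## 5 THEORETICAL ANALYSIS

For $T\ge n_0$, write $\Lambda=\log(eT/n_0)$.

**Theorem 5.1** (Square-root regret)**.** *For $T\ge n_0$, there are learners that observe only $Q_t^\top G_t$ and satisfy, respectively,*

$$\operatorname{Reg}_{1/2}\lesssim\frac Rk\sqrt{n_0T\Lambda}\qquad\text{and}\qquad\operatorname{Reg}_1\lesssim R\sqrt{n_0T\Lambda}$$

*on every gradient sequence. If $k\ge2$, there is an in-subspace learner with $\operatorname{Reg}_1\lesssim\frac Rk(n_0\Lambda)^{1/3}T^{2/3}$.*

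*Proof.* See Appendix B.4.

**Theorem 5.2** (Lower bounds)**.** *For every $T$ and every learner, there is an i.i.d. sequence of rank-one gradients on which*

$$\operatorname{Reg}_1\ge\operatorname{Reg}_{1/2}\gtrsim\frac Rk\min\{T,\sqrt{n_0T}\}.$$

*If the learner is in-subspace, the right side can be replaced by $\frac Rk\min\{T,\,n_0^{1/3}T^{2/3}\}$.*

*Proof.* See Appendix B.5.

The same proofs cover a learner that is shown all of $G_t$ after each step. Table 1 collects the rates.

**Table 1:** Minimax regret for $T\ge n_0$, in units of $R/k$ and up to absolute constants.

| Learner | Comparator | Lower bound | Upper bound |
|---|---|---|---|
| In-subspace, $k\ge2$ | either $u$ | $n_0^{1/3}T^{2/3}$ | $(n_0\Lambda)^{1/3}T^{2/3}$ |
| Any sketch | $u=1/2$ | $\sqrt{n_0T}$ | $\sqrt{n_0T\Lambda}$ |
| Any sketch | $u=1$ | $\sqrt{n_0T}$ | $k\sqrt{n_0T\Lambda}$ |
| Full feedback | either $u$ | $\sqrt{RT}$ | $\sqrt{RT\log(eT/R)}$ |

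Thus no choice of bases, inclusion probabilities, or exploration schedule brings an in-subspace learner below the exponent $2/3$. Oblique lifts attain the full-feedback exponent. For $u=1/2$, seeing only a slice costs a factor $R/k$ in regret, up to logarithms.

We next apply Eq. (4) to the federated objective $J=\sum_ip_if_i$. Client $i$ runs its own learner with budget $k_i$ and $u=1$. The server subtracts $\gamma\sum_ip_i\widehat G_{i,t}$ from the stacked factors.

**Corollary 5.3** (Nonconvex convergence)**.** *Suppose $J$ is $L_J$-smooth along the server steps and has initial gap $\Delta_J$ above its infimum. Suppose the stochastic gradients $G_{i,t}$ have norm at most one and, given the past, are unbiased and independent across clients. Let $\bar C_i=\frac1T\mathbb E\sum_tG_{i,t}G_{i,t}^\top$, and let $\phi_i$ be $\Phi_1(\bar C_i)$ at budget $k_i$. For $\gamma\le1/L_J$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(B_t,A_t)\|^2\le\frac{2\Delta_J}{\gamma T}+\gamma L_J\sum_ip_i^2\Big(\frac{\phi_i}{1-2\varepsilon}+\frac{2000R^4\log(1/\varepsilon)}{k_i\varepsilon T}\Big).$$

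*Moreover, $\phi_i\le\operatorname{tr}\bar C_i+(\operatorname{tr}\bar C_i^{1/2})^2/k_i$.*

*Proof.* See Appendix B.6.

The corresponding variance term in the FedCSO-LoRA bound is $\max_i(R/(\epsilon_ik_i))^2$, where $\epsilon_i$ is the exploration probability. Here the leading term is the optimal second moment of each client's gradients. It is at most $1+r/k_i$ when those gradients lie in an unknown $r$-dimensional latent subspace.

## 6 LIMITATIONS

For $u=1$, our upper and lower bounds differ by a factor $k$ in addition to the logarithm. We do not know which side is loose.

The learner draws a new subspace at every gradient step and updates an $R\times R$ matrix. Several local steps in one fixed subspace are not analyzed. We also assume gradients bounded almost surely, which is stronger than a second-moment bound.

The separation concerns clients that take no extra passes. A client that measures the full gradient at a constant fraction of its steps can also obtain the exponent $1/2$. Finally, our constants are large, and we report no experiments.

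## 7 CONCLUSION

A rank-limited client can learn its optimal unbiased sampling rule from its training gradients alone. The best achievable regret exponent is $2/3$ when updates stay in the trained subspace, for $k\ge2$, and $1/2$ when they may be lifted obliquely. Combinations of latent coordinates thus have a second use beyond retaining gradient energy: they let a client monitor the directions it rarely updates.

## APPENDIX

Section A states the procedure. Section B contains the proofs.

## A ALGORITHM

**Algorithm 1: One client step**

1. Diagonalize $\Pi_t=X_t+\kappa I$.
2. Toss a fair coin and draw $U$ from one of the two designs in Appendix B.2.
3. Let $Q$ be an orthonormal basis of $\operatorname{range}(\Pi_t^{-1}U)$. Compute $Q^\top G_t$ in one folded pass.
4. Upload $U$ and $Y=(U^\top\Pi_t^{-1}Q)\,Q^\top G_t$. The server uses $\widehat G_t=UY$.
5. Form $\widehat C_t$ from the $k\times k$ matrix $YY^\top$, and apply Eq. (3).

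The upload has $kd+Rk$ entries, as in FedCSO-LoRA. The client never forms the full gradient.

## B THEORETICAL RESULTS AND PROOFS

### B.1 Cost of a sketch

Let $S=LQ^\top$, so that $PS=S$ and $\mathbb ES=I$. If $x^\top\Pi x=0$, then $Px=0$ almost surely, and hence $x^\top=\mathbb E[x^\top PS]=0$. Thus $\Pi\succ0$, and $\Pi\in\mathcal P_1$. For any $x$,

$$0\le\mathbb E\|Sx-P\Pi^{-1}x\|^2=\mathbb E\|Sx\|^2-x^\top\Pi^{-1}x.$$

Summing over the columns of $G$ proves (a).

For (b), take $Q$ as in Algorithm 1 and $L=UU^\top\Pi^{-1}Q$. Then $S=UU^\top\Pi^{-1}$, so $\mathbb ES=I$ and $\mathbb ES^\top S=\Pi^{-1}\Pi\,\Pi^{-1}=\Pi^{-1}$. □

### B.2 Dense probes

Work in a basis where $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_R)$. Part (a) of the next lemma uses plane rotations in the style of Chan & Li (1983), ordered so as to give the second bound.

**Lemma B.1.**

*(a) There are unit vectors $v_1,\dots,v_R\in\mathbb R^k$ with $\sum_a\pi_av_av_a^\top=I$ and $\sum_av_av_a^\top\preceq bI$.*

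*(b) There are $k$ random disjoint groups of indices, each of size at most $b$, and random weights $0\le w_a\le4\pi_a$ with $\mathbb Ew_a=\pi_a$. The weights sum to one on each group and vanish outside the groups.*

*Proof.* Lay intervals of lengths $\pi_a$ end to end on $[0,k]$. Call $[j-1,j]$ cell $j$, and call an interval *crossing* if its interior contains an integer.

If $u=1/2$, order the indices so that all partial sums of $\pi_a-k/R$ lie in $[-1/2,1/2]$. This can be done greedily, because the terms lie in that range and sum to zero. Any $n$ consecutive intervals then have total length at least $nk/R-1$. Hence each cell contains at most $2R/k$ whole intervals.

(a) Let $f_1,\dots,f_k$ be the standard basis, and let $I_j$ project onto the span of $f_1,\dots,f_j$. We construct unit vectors $e_j\in\operatorname{range}(I_j)$, starting from $e_1=f_1$. We maintain the following invariant: when the intervals processed so far end at $j-\alpha$ in cell $j$, their sum $\sum\pi_av_av_a^\top$ equals $I_j-\alpha e_je_j^\top$.

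An interval inside cell $j$ receives $v_a=e_j$. If it ends exactly at $j<k$, set $e_{j+1}=f_{j+1}$. Now consider a crossing interval with length $\alpha$ in cell $j$ and length $\beta$ in cell $j+1$. Set

$$e_{j+1}=c\,e_j+\sqrt{1-c^2}\,f_{j+1},\qquad c^2=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}\le1.$$

The invariant requires the increment $\alpha e_je_j^\top+f_{j+1}f_{j+1}^\top-(1-\beta)e_{j+1}e_{j+1}^\top$. On the plane spanned by $e_j$ and $f_{j+1}$, this matrix has trace $\alpha+\beta=\pi_a$ and determinant

$$\alpha\big[1-(1-\beta)(c^2/\alpha+1-c^2)\big]=0.$$

It therefore equals $\pi_av_av_a^\top$ for a unit vector $v_a$ in that plane. At the end of the construction, the sum is $I$.

For $u=1$, the second bound follows by taking the trace. For $u=1/2$, the inequality $\alpha+\beta\le1/2$ gives $c\le1/3$. Thus $|\langle e_i,e_j\rangle|\le3^{-|i-j|}$, and the row sums of the Gram matrix give $\sum_je_je_j^\top\preceq2I$. A crossing vector satisfies $v_av_a^\top\preceq e_je_j^\top+f_{j+1}f_{j+1}^\top$. Consequently,

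$$\sum_av_av_a^\top\preceq\big(2(2R/k+1)+1\big)I\preceq bI.$$

(b) First let $u=1/2$. Let $\beta_j,\alpha_j<1/2$ be the lengths of the crossing pieces at the left and right ends of cell $j$, taken to be zero when absent. Group $j$ contains the whole intervals of the cell.

Toss one fair coin for all cells. On heads, group $j$ also receives its right crossing index, with weight $2\alpha_j$. On tails, it receives its left crossing index, with weight $2\beta_j$. The whole intervals share the remaining weight in proportion to their lengths. The two possible values of each $w_a$ are nonnegative and average to $\pi_a$, so $w_a\le2\pi_a$. Each group has at most $2R/k+1\le b$ members.

For $u=1$, first apply pivotal rounding (Deville & Tillé, 1998) to the indices with $\pi_a>1/2$. While two of them have fractional values, make a mean-zero random transfer between them that sends one to $0$ or $1$. This preserves means and at most doubles each value. Indices that reach $1$ become singleton groups, and those that reach $0$ are dropped. At most one rounded index remains fractional. Place it first, so that it is not crossing, and apply the preceding construction to all indices with fractional values. □

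*Proof of Proposition 4.2.* Let $h_a^\top$ be the rows of $H=\Pi^{-1/2}G$, and put $\widetilde C=HH^\top$. Then $\|H\|_F^2=V$. The learner knows $Y=U^\top\Pi^{-1}G$. Let $s_a,\xi_a$ be independent uniform signs. We will use the bound

$$\mathbb E\Big\|\sum_as_ax_a\Big\|^4\le3\Big(\sum_a\|x_a\|^2\Big)^2,\tag{5}$$

which follows by expansion in any Euclidean space.

**Off-diagonal design.** Let $U$ have rows $s_a\sqrt{\pi_a}\,v_a^\top$. Then $U^\top U=I$, $\mathbb EUU^\top=\Pi$, and $Y=\sum_as_av_ah_a^\top$. Define a matrix $Z$ with zero diagonal by

$$Z_{ac}=\frac{s_as_c\,v_a^\top YY^\top v_c}{1+\langle v_a,v_c\rangle^2}\qquad(a\ne c).$$

Expanding $YY^\top$ gives $\mathbb EZ_{ac}=\widetilde C_{ac}$. Lemma B.1(a) gives $\|Z\|_F\le b\|Y\|_F^2$ and $\|Y\|_F^2\le bV$. Together with Eq. (5),

$$\|Z\|_F\le b^2V,\qquad\mathbb E\|Z\|_F^2\le3b^2V^2.$$

**Diagonal design.** Draw the groups of Lemma B.1(b). For $a$ in group $j$, put

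$$w_a'=w_a\Big(1+\frac{\xi_a-\bar\xi_j}2\Big),\qquad\bar\xi_j=\sum_{c\in\text{group }j}w_c\xi_c.$$

These weights sum to one on each group, have means $\pi_a$, and lie in $[0,8\pi_a]$. Let column $j$ of $U$ have entries $s_a\sqrt{w_a'}$ on group $j$ and zeros elsewhere. Again $U^\top U=I$ and $\mathbb EUU^\top=\Pi$. Row $j$ of $Y$ is

$$y_j=\sum_{a\in\text{group }j}s_a\sqrt{w_a'/\pi_a}\;h_a.$$

Define a diagonal matrix $Z$ by $Z_{aa}=(2\xi_a+w_a)\|y_j\|^2$ for $a$ in group $j$, and $Z_{aa}=0$ outside the groups. For $a,c$ in the same group,

$$\mathbb E_\xi\big[(2\xi_a+w_a)w_c'\big]=w_c(\mathbf 1_{a=c}-w_a)+w_aw_c=w_a\mathbf 1_{a=c}.$$

Hence $\mathbb EZ_{aa}=\mathbb E[w_a/\pi_a]\,\widetilde C_{aa}=\widetilde C_{aa}$.

The group sizes give $\|Z\|_F\le3\sqrt b\,\|Y\|_F^2$, and Cauchy–Schwarz gives $\|Y\|_F^2\le8bV$. The quantity $\sum_a(w_a'/\pi_a)\|h_a\|^2$ has mean $V$ and is at most $8V$. So Eq. (5) gives $\mathbb E\|Y\|_F^4\le24V^2$. Therefore

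$$\|Z\|_F\le24b^2V,\qquad\mathbb E\|Z\|_F^2\le216\,bV^2.$$

**Combination.** Choose each design with probability $1/2$ and set $\widehat C=2\Pi^{1/2}Z\Pi^{1/2}$. Then $\mathbb E\widehat C=C$, $\|\widehat C\|_\Pi\le48b^2V$, and $\mathbb E\|\widehat C\|_\Pi^2\le438b^2V^2$. Proposition 4.1(b) supplies the first condition in Eq. (2). □

### B.3 Learning from probes

Write $V_t=\operatorname{tr}(\Pi_t^{-1}C_t)$, $Z_t=X_t^{-1/2}\widehat C_tX_t^{-1/2}$, and $\Gamma_t=X_t^{-1}\widehat C_tX_t^{-1}$. The matrices $X_t$ and $\Pi_t$ commute, and $2\kappa I\preceq\Pi_t\preceq2X_t$. Hence $V_t\le1/(2\kappa)$ and $\|Z_t\|_F\le2\|\widehat C_t\|_{\Pi_t}$. Let $\mathbb E_t$ average over the sketch at step $t$. By Eq. (2),

$$\eta\|Z_t\|_F\le\tfrac14,\qquad\eta\,\mathbb E_t\|Z_t\|_F^2\le\kappa V_t^2.\tag{6}$$

Fix $X\in\mathcal K$. The optimality condition for Eq. (3) and the three-point identity for $D$ give

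$$\eta\langle\Gamma_t,X-X_t\rangle\le D(X,X_t)-D(X,X_{t+1})+\big[\eta\langle\Gamma_t,X_{t+1}-X_t\rangle-D(X_{t+1},X_t)\big].$$

Maximizing the bracket over all positive definite $X_{t+1}$ gives $-\log\det(I-\eta Z_t)-\eta\operatorname{tr}Z_t$. This is at most $\eta^2\|Z_t\|_F^2$, since $-\log(1-x)-x\le x^2$ for $|x|\le1/4$.

The function $X\mapsto\operatorname{tr}(X^{-1}C_t)$ is convex, and its gradient at $X_t$ is $-\mathbb E_t\Gamma_t$. With Eq. (6), we obtain

$$\operatorname{tr}(X_t^{-1}C_t)-\operatorname{tr}(X^{-1}C_t)\le\frac{D(X,X_t)-\mathbb E_tD(X,X_{t+1})}\eta+\kappa V_t^2.\tag{7}$$

Now $X_t^{-1}-\Pi_t^{-1}=\kappa X_t^{-1}\Pi_t^{-1}\succeq\kappa\Pi_t^{-2}$. Since $\operatorname{tr}C_t\le1$, Cauchy–Schwarz gives $\operatorname{tr}(\Pi_t^{-2}C_t)\ge V_t^2$. Thus

$$\operatorname{tr}(X_t^{-1}C_t)\ge V_t+\kappa V_t^2,$$

which cancels the last term of Eq. (7). Summing over $t$,

$$\mathbb E\sum_tV_t\le\operatorname{tr}\Big(X^{-1}\,\mathbb E\sum_tC_t\Big)+\frac{D(X,X_1)}\eta.$$

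Take $X=(1-2\varepsilon)\Pi+\kappa I$ with $\Pi\in\mathcal P_u$, so that $X^{-1}\preceq\Pi^{-1}/(1-2\varepsilon)$. We have $\operatorname{tr}(X_1^{-1}X)=R$ and $X_1^{-1}X\succeq\varepsilon I$, so $D(X,X_1)\le R\log(1/\varepsilon)$. Substituting $\eta$ and taking the infimum over $\Pi$ proves Eq. (4). □

### B.4 Regret upper bounds

The comparator cost is at most $RT/k$, and $1/(1-2\varepsilon)\le1+4\varepsilon$. So Eq. (4) gives

$$\operatorname{Reg}_u\le\frac{4R}k\Big(\varepsilon T+\frac{\nu R}\varepsilon\log\frac1\varepsilon\Big).\tag{8}$$

Note that $n_0\Lambda/T\le1$ whenever $T\ge n_0$.

**Oblique lifts.** For $u=1/2$, Proposition 4.2 gives $\nu R\lesssim n_0$. Take $\varepsilon=\frac14\sqrt{n_0\Lambda/T}$, for which $\log(1/\varepsilon)\le2\Lambda$. For $u=1$, we have $\nu R\lesssim k^2n_0$, and we multiply this $\varepsilon$ by $k$. If the result exceeds $1/4$, uniform sampling already meets the claimed bound.

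**In-subspace lifts.** Write $\Pi_t=(1-2\varepsilon)\Pi'+2\varepsilon(k/R)I$. The eigenvalues of $\Pi'$ lie in $[0,1]$ and sum to $k$, so they are the inclusion probabilities of some random $k$-subset of its eigenbasis. Use that subset with probability $1-2\varepsilon$. Otherwise, explore with a uniform $k$-subset. Let $U$ consist of the selected eigenvectors. The sketch of Proposition 4.1(b) is then in-subspace.

Let $q_{ac}$ be the probability of exploring and selecting both $a$ and $c$. For $k\ge2$, we have $q_{ac}\ge\varepsilon k^2/R^2$. Set $\widehat C_{ac}=C_{ac}/q_{ac}$ on that event, and zero otherwise. Since $\|C\|_\Pi\le V$, this is a $\nu$-probe with $\nu R=n_0/\varepsilon$. Take $\varepsilon=\frac14(n_0\Lambda/T)^{1/3}$ in Eq. (8).

**Full feedback.** Take $\widehat C=C$, $\nu=1$, and $\varepsilon=\frac14\sqrt{R\log(eT/R)/T}$. □

### B.5 Regret lower bounds

The instance hides a covariance in gradients that occur rarely. We show that small regret requires estimating this covariance, and then bound the information available about it.

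**The instance.** Let $m=\lfloor R/4\rfloor\ge R/8$. Split $\mathbb R^R$ into a head of dimension $R-2m$ and a tail of dimension $2m$. Let $\mathcal S$ be the $m^2$-dimensional space of symmetric $2m\times2m$ matrices whose two diagonal $m\times m$ blocks vanish. Draw $\Theta$ from the standard Gaussian law on $\mathcal S$, with respect to the Frobenius inner product, and set

$$M=I+\tfrac14\arctan(\Theta/\sqrt m).$$

Odd functions preserve $\mathcal S$, so $M-I\in\mathcal S$ and $\operatorname{tr}M=2m$. Also $\frac12I\preceq M\preceq\frac32I$.

Fix $p\in(0,1]$. Independently in each step, let $\iota_t$ be Bernoulli with mean $p$, and let $\zeta_t$ be the first $R$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2R}$. The gradient has the single nonzero column

$$g_t=\tfrac23\,(I\oplus\iota_tM)\,\zeta_t,\qquad\|g_t\|\le1.$$

We reveal $\iota_t$ to the learner after the step. Given $\Theta$, the covariance of $g_t$ is $\bar C=\sigma^2(I\oplus pM^2)$, where $\sigma^2=2/(9R)$.

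The number $\tau=\operatorname{tr}(\bar C^{1/2})/k$ does not depend on $\Theta$, and $\tau\ge\sigma R/(2k)$. The profile $\bar C^{1/2}/\tau$ has norm at most $3k/R\le1/2$ and cost $k\tau^2$. Hence $\Phi_{1/2}(\bar C)\le k\tau^2$. Put $\mu=\tau\sigma\sqrt p$, so that $\mu\ge\sqrt p/(9k)$.

**From regret to estimation.** Let $\Pi_t$ be the profile that Proposition 4.1(a) assigns to the learner's law at step $t$. For an in-subspace learner, use $P=Q_tQ_t^\top$ there. Let $N_t$ be the tail block of $\Pi_t$, multiplied by $\tau/(\sigma\sqrt p)$. The learner can compute $N_t$ without knowing $\Theta$. The conditional expected regret of the step is at least

$$r_t=\operatorname{tr}(\Pi_t^{-1}\bar C)-k\tau^2=\operatorname{tr}\big(\Pi_t^{-1}\bar C-2\tau\bar C^{1/2}+\tau^2\Pi_t\big).$$

Each diagonal block of $\Pi_t^{-1}$ dominates the inverse of the corresponding block of $\Pi_t$. Completing the square in each block and dropping the head gives

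$$r_t\ge\mu\,\|N_t^{-1/2}(M-N_t)\|_F^2\ge\mu\,(\operatorname{tr}N_t-4m).\tag{9}$$

An eigenpair $(x,e)$ of $N_t$ contributes $\|Me\|^2/x-2e^\top Me+x$ to the squared norm. This expression increases with $x$ for $x\ge3/2$. Let $\widehat M_t$ be $N_t$ with its eigenvalues capped at $2$. Then

$$r_t\ge\tfrac\mu2\,\|M-\widehat M_t\|_F^2.\tag{10}$$

**Information in one step.** If $\iota_t=0$, the law of the observation does not depend on $\Theta$. Suppose $\iota_t=1$, and condition on $Q=Q_t$. The observation is distributed as $\frac23\Sigma^{1/2}x$, where $\Sigma=Q^\top(I\oplus M^2)Q\succeq I/4$. Here $x\in\mathbb R^k$ has density proportional to $(1-\|x\|^2)_+^{n/2-1}$, with $n=2R-k$.

For a perturbation $\dot\Sigma$, put $E=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}$. The score in this direction is

$$-\frac12\operatorname{tr}E+\frac{n-2}2\cdot\frac{x^\top Ex}{1-\|x\|^2}.$$

The vector $x/\sqrt{1-\|x\|^2}$ is a standard Gaussian divided by an independent $\chi_n$ variable. So the score has mean zero and variance

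$$\frac{(n-2)\|E\|_F^2+(\operatorname{tr}E)^2}{2(n-4)}\le2\|E\|_F^2\le32\|\dot\Sigma\|_F^2.$$

Since $R\ge8$, this bound holds for every observation width up to $R$.

By the Daleckii–Krein formula, the derivative of $\Theta\mapsto M$ is self-adjoint, with spectrum in

$$\frac1{4\sqrt m}\Big[\frac1{1+\|\Theta\|^2/m},\ 1\Big].\tag{11}$$

The derivative of $M^2$ therefore has operator norm at most $3/(4\sqrt m)$. Let $Q'$ denote the tail rows of $Q$. The map $Z\mapsto Q'^\top ZQ'$ has Hilbert–Schmidt norm at most $\|Q'\|_F^2$. Summing over an orthonormal basis of $\mathcal S$, the Fisher information of the observation has trace at most $18\|Q'\|_F^4/m$.

The learner's sampling kernels do not depend on $\Theta$, and the scores of successive steps are martingale differences. Let $\mathcal I$ be the trace of the Fisher information of the whole transcript, averaged over $\Theta$. Then

$$\mathcal I\le\frac{18p}m\sum_{t=1}^T\mathbb E\|Q_t'\|_F^4.\tag{12}$$

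**The van Trees inequality.** Let $\rho$ be the joint density of $\Theta$ and the transcript. The observation densities are continuously differentiable in $\Theta$, and they and their derivatives are bounded. For any bounded estimate $\widehat M$, integration by parts on $\mathcal S$ gives

$$\mathbb E\langle\widehat M-M,\nabla_\Theta\log\rho\rangle=\mathbb E\operatorname{div}M,\qquad\text{while}\qquad\mathbb E\|\nabla_\Theta\log\rho\|_F^2=m^2+\mathcal I.$$

A standard Gaussian $m\times m$ matrix has expected norm at most $2\sqrt m$. Thus $\mathbb E\|\Theta\|\le\sqrt{2m}$, and $\|\Theta\|^2\le8m$ with probability at least $1/2$. By Eq. (11), $\mathbb E\operatorname{div}M\ge m^{3/2}/72$.

If $\mathcal I\le m^2$, Cauchy–Schwarz now gives $\mathbb E\|\widehat M-M\|_F^2\ge m/(2\cdot72^2)$. By Eq. (10),

$$\mathcal I\le m^2\quad\Longrightarrow\quad\mathbb E\sum_tr_t\gtrsim\mu mT\gtrsim\frac Rk\,T\sqrt p.\tag{13}$$

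Some fixed value of $\Theta$ has regret at least this average. It remains to choose $p$.

**Arbitrary sketches.** Since $\|Q_t'\|_F^2\le k$, Eq. (12) gives $\mathcal I\le18pk^2T/m$. Take $p=\min\{1,m^3/(18k^2T)\}$ and apply Eq. (13). With full feedback, $\|Q_t'\|_F^2=2m$, and we take $p=\min\{1,m/(72T)\}$.

**In-subspace sketches.** Take $p^{3/2}=\min\{1,m^3/(45k^2T)\}$. If $\mathbb E\sum_tr_t>\mu mT$, the conclusion of Eq. (13) already holds. Otherwise, Eq. (9) gives $\sum_t\mathbb E\operatorname{tr}N_t\le5mT$.

For an in-subspace learner, $\Pi_t$ is the conditional mean of $Q_tQ_t^\top$. The profile that determines its cost therefore also limits what it sees:

$$\sum_t\mathbb E\|Q_t'\|_F^4\le k\sum_t\mathbb E\|Q_t'\|_F^2=\frac{k\sigma\sqrt p}\tau\sum_t\mathbb E\operatorname{tr}N_t\le\tfrac52k^2\sqrt p\,T.$$

The last step uses $\sigma/\tau\le2k/R\le k/(2m)$. By Eq. (12), $\mathcal I\le45p^{3/2}k^2T/m\le m^2$. Eq. (13) then gives regret at least a constant times $\frac Rk\min\{T,n_0^{1/3}T^{2/3}\}$. □

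### B.6 Nonconvex convergence

Given the past, the estimates $\widehat G_{i,t}$ are independent with means $\nabla f_i$. Smoothness gives

$$\mathbb EJ_{t+1}\le\mathbb EJ_t-\gamma\,\mathbb E\|\nabla J_t\|^2+\frac{\gamma^2L_J}2\Big(\mathbb E\|\nabla J_t\|^2+\sum_ip_i^2\,\mathbb E\|\widehat G_{i,t}\|_F^2\Big).$$

Use $\gamma L_J\le1$, sum over $t$, and apply Eq. (4) to each client with $\nu=500R^2$. This proves the first claim.

For the second claim, we may assume $\bar C_i\ne0$. Put $\tau=\operatorname{tr}(\bar C_i^{1/2})/k_i$. The matrix $\min\{I,\bar C_i^{1/2}/\tau\}$ has trace at most $k_i$, so its eigenvalues can be raised to give an element of $\overline{\mathcal P}_1$. Under this element, an eigenvalue $\lambda>0$ of $\bar C_i$ costs at most $\max\{\lambda,\tau\sqrt\lambda\}\le\lambda+\tau\sqrt\lambda$. Mixing with a vanishing amount of the uniform profile and summing over the eigenvalues completes the proof. □
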